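\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\col}{\operatorname{col}}
\newcommand{\Ltwo}{\mathcal L_2}

\begin{document}

\title{Short Convergence Proofs for an Adaptive Speed Observer and Compensator for Viscous and Smoothed Coulomb Friction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Friction depends on velocity, while many servo drives measure only position. Romero, Ortega, Fang and Bobtsov proposed an adaptive speed observer and a tracking controller for a one-degree-of-freedom system with viscous and tanh-smoothed Coulomb friction. The two friction coefficients are unknown, and the inertia and the smoothing slope are known. We give a short, self-contained proof of their main theorem: if the input keeps the plant state bounded, then the observer signals are bounded and the speed error tends to zero. The proof keeps their Lyapunov function and needs neither strong monotonicity nor an invariance theorem. We prove their second theorem, on parameter convergence and tracking under an excitation assumption, by a different argument. Two stable linear filters driven by the speed error replace the stability theory of adaptive systems without persistent excitation. This argument also shows that every bounded reference with two bounded derivatives is tracked without any excitation assumption.
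\end{abstract}

\section{Introduction}
\label{sec1}

Accurate positioning of a mechanical load requires that friction be cancelled, and the coefficients of a friction model are seldom known in advance \cite{ARM}. Estimating them is harder without a velocity sensor, because the unknown coefficients then multiply functions of an unmeasured state. Friedland and Mentzelopoulou \cite{FRI} gave an early, local, analysis of this problem. For friction that is linear in the velocity, Romero and Ortega \cite{ROMORT} obtained globally convergent adaptive observers by the immersion and invariance (I\&I) method \cite{AST}.

Romero, Ortega, Fang and Bobtsov \cite{ROFB} extended this approach to a model with a smoothed Coulomb term. Their main theorem \cite[Proposition 1]{ROFB} states that the speed estimate converges from every initial condition, provided the plant state is bounded. Their second theorem \cite[Proposition 2]{ROFB} states that a certainty-equivalent controller achieves parameter convergence and tracking under an excitation assumption. The design has since been compared with sliding-mode schemes in \cite{ORTFAN,MUN1,CER,MUN2}. The closest of these works to ours is \cite{MUN2}, which states a small-gain condition that bounds the tracking error in terms of the velocity and parameter errors, and defers the proofs to separate work. We know of no proofs of the two theorems other than those in \cite{ROFB}.\footnote{All comparisons refer to the arXiv version of \cite{ROFB}. We have not seen the journal version mentioned in \cite{MUN2}.}

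In this note we prove both theorems, for the same observer and controller and with no added hypothesis. Beyond calculus, we use only the basic existence and continuation theory of differential equations.
\begin{itemize}
\item \emph{The observer.} The proof in \cite{ROFB} treats three errors separately, solves two design equations, estimates a Lyapunov derivative through strong monotonicity, and ends with the invariance-type theorem \cite[Theorem 8.4]{KHA}. We keep the Lyapunov function and shorten the rest. The parameter error obeys a one-line vector identity, the friction is absorbed into a damping coefficient, and the limit follows from one integration.
\item \emph{The compensator.} In \cite{ROFB} tracking is deduced from parameter convergence, which is referred to a theorem of Barabanov and Ortega \cite{BAR}. We use neither step. Each conclusion is read off a stable time-invariant filter driven by the speed error. As a result, bounded references with two bounded derivatives are tracked \emph{without excitation}.
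\end{itemize}

The second argument also avoids two gaps in the original one. First, the observer theorem assumes a bounded plant state, and this is not verified for the closed loop in \cite{ROFB}. Second, convergence is inferred there from the asymptotic stability of a time-varying system whose input tends to zero. This inference fails in general: $\dot\xi=-\xi/(1+t)+d$ is globally asymptotically stable for $d=0$, but has the solution $\xi\equiv1$ for $d=1/(1+t)$.

The tools we use have known origins. Differentiating the cube of a square integrable signal is a familiar substitute for Barb\u{a}lat's lemma; see Tao \cite{TAO} and also \cite{FAR}. Writing a closed loop in the coordinates of the observer is standard in output feedback \cite{KKK}. The filtered matrix $\Omega$ of Section \ref{sec3} is Kreisselmeier's \cite{KRE}, although here it appears only in the analysis. Failure of square integrability is used as an excitation condition in \cite{ARA}. Finally, the strict Lyapunov functions of \cite{MAZ,LOR} combine a cross term with an integrated regressor matrix under persistent excitation. Our identity \eqref{eta} is a vector form of that cancellation, linear in the errors.

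Section \ref{sec2} treats the observer and Section \ref{sec3} the compensator. Section \ref{sec4} applies the same argument to the hydro-mechanical example of \cite{ROFB}, and Section \ref{sec5} concludes.

\section{Adaptive Speed Observer}
\label{sec2}

We first recall the setting of \cite{ROFB} in vector notation and then prove the main theorem.

\subsection{System model and conventions}

The plant is
\begin{equation}
\label{plant}
\dot x_1=x_2,\qquad \dot x_2=u-f(x_2),\qquad f(s):=\theta_1s+\theta_2\tanh(\vartheta s),
\end{equation}
where the known inertia has been normalized to one. The position $x_1$ is measured and the velocity $x_2$ is not. The constant $\vartheta>0$ is known, while $\theta_1>0$ and $\theta_2>0$ are unknown.\footnote{The viscous term $\theta_1x_2$ is called stiction in \cite{ROFB}.} Put $\theta:=\col(\theta_1,\theta_2)$ and
\[
\varphi(s):=\begin{bmatrix}s\\ \tanh(\vartheta s)\end{bmatrix},\qquad
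\Phi(s):=\begin{bmatrix}s^2/2\\ \vartheta^{-1}\log\cosh(\vartheta s)\end{bmatrix}.
\]
Then $f=\theta^\top\varphi$, $\Phi'=\varphi$ and $0\le f'\le\theta_1+\vartheta\theta_2$.

The input may be a locally integrable function of time or a feedback satisfying the usual Carath\'eodory conditions. Identities between derivatives hold almost everywhere. Each solution of the plant and observer is taken on its maximal interval $[0,t_f)$, and boundedness and membership of $\Ltwo$ refer to that interval. Recall that $t_f=\infty$ if all the states are bounded. We write $|\cdot|$ for the Euclidean norm and the induced matrix norm.

\subsection{The observer and its convergence}

Written out by components, \eqref{obs} below is exactly the observer (3) of \cite{ROFB}.

\begin{proposition}[{\cite[Proposition 1]{ROFB}}]
\label{pro1}
Let $k_1>0$ and connect to \eqref{plant} the observer
\begin{subequations}
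\label{obs}
\begin{align}
\dot x_{2I}&=u-\phi^\top\hat\theta-k_1\hat x_2, &
\hat x_2&=x_{2I}+k_1x_1, \label{obsa}\\
\dot\theta_I&=\frac{\vartheta}{k_1}\,\phi\,(\dot x_{2I}+k_1\hat x_2), &
\hat\theta&=\theta_I-\frac{\vartheta}{k_1}\Phi(\hat x_2), \label{obsb}
\end{align}
\end{subequations}
where $\phi:=\varphi(\hat x_2)$. For arbitrary initial conditions, suppose that $u$ keeps $x_1$ and $x_2$ bounded. Then the solution exists for all $t\ge0$, the signals $\hat x_2$, $\hat\theta$, $x_{2I}$, $\theta_I$ are bounded, and
\[
\lim_{t\to\infty}[\hat x_2(t)-x_2(t)]=0 .
\]
\end{proposition}

\begin{proof}
Put $\tilde x_2:=\hat x_2-x_2$ and $\tilde\theta:=\hat\theta-\theta$. Since $\dot{\hat x}_2=\dot x_{2I}+k_1x_2$ and $\Phi'=\varphi$,
\begin{align}
\dot{\hat x}_2&=u-\phi^\top\hat\theta-k_1\tilde x_2, \label{dhat}\\
\dot{\tilde\theta}&=\frac{\vartheta}{k_1}\,\phi\,(\dot x_{2I}+k_1\hat x_2-\dot{\hat x}_2)=\vartheta\phi\,\tilde x_2. \label{dth}
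\end{align}
Subtracting $\dot x_2=u-f(x_2)$ from \eqref{dhat} and using $\phi^\top\theta=f(\hat x_2)$ gives
\begin{equation}
\label{dx}
\dot{\tilde x}_2=-\gamma\tilde x_2-\phi^\top\tilde\theta,\qquad
\gamma:=k_1+\int_0^1f'(x_2+s\tilde x_2)\,ds,
\end{equation}
where $\gamma$ is bounded and $\gamma\ge k_1$. By \eqref{dth} and \eqref{dx}, the function $\mathcal H:=\frac12(\vartheta\tilde x_2^2+|\tilde\theta|^2)$ satisfies $\dot{\mathcal H}=-\vartheta\gamma\tilde x_2^2$. Hence, \emph{whatever the input},
\begin{equation}
\label{energy}
\tilde x_2\text{ and }\tilde\theta\text{ are bounded},\qquad \tilde x_2\in\Ltwo .
\end{equation}

Now use that $x_1$ and $x_2$ are bounded. By \eqref{energy} so are $\hat x_2$, $\hat\theta$ and $\phi$, and by the algebraic equations in \eqref{obs} so are $x_{2I}$ and $\theta_I$. Thus $t_f=\infty$. By \eqref{dx}, $\dot{\tilde x}_2$ is bounded, so $\frac{d}{dt}\tilde x_2^3=3\tilde x_2^2\dot{\tilde x}_2$ is integrable. Therefore $\tilde x_2$ has a limit, and the limit is zero because $\tilde x_2\in\Ltwo$.
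\end{proof}

\begin{remark}
The estimate (14) of \cite{ROFB} appeals to strong monotonicity of $\tanh$, which a bounded function cannot have on $\mathbb R$. The theorem is not affected, since $f'\ge0$ already gives $\gamma\ge k_1$.
\end{remark}

\section{Adaptive Friction Compensation}
\label{sec3}

We now close the loop. Throughout this section the reference $r$ is twice differentiable, and $r$, $\dot r$, $\ddot r$ are known and bounded.

\subsection{The tracking controller}

Define the errors $e_1:=x_1-r$, $e_2:=x_2-\dot r$ and $\hat e_2:=\hat x_2-\dot r$. The control law of \cite{ROFB} is
\begin{equation}
\label{u}
u=\phi^\top\hat\theta+\ddot r-\alpha_1e_1-\alpha_2\hat e_2,\qquad \alpha_1,\alpha_2>0 .
\end{equation}
Its analysis needs one textbook fact \cite{DES}, whose proof we include.

\begin{lemma}
\label{lem1}
Let $\dot\xi=A\xi+d$ on $[0,t_f)$, with $A$ a constant Hurwitz matrix and $d\in\Ltwo$. Then $\xi$ is bounded and $\xi\in\Ltwo$. If $t_f=\infty$, then $\xi(t)\to0$.
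\end{lemma}

\begin{proof}
Choose $c,\mu>0$ with $|e^{At}|\le ce^{-\mu t}$ for $t\ge0$. Variation of constants and the Cauchy--Schwarz inequality give
\[
|\xi(t)|^2\le2c^2e^{-2\mu t}|\xi(0)|^2+\frac{2c^2}{\mu}\int_0^te^{-\mu(t-s)}|d(s)|^2ds .
\]
The last integral is at most $\|d\|_2^2$, and its integral over $t$ is at most $\|d\|_2^2/\mu$. If $t_f=\infty$, it tends to zero by dominated convergence.
\end{proof}

\subsection{Excitation condition and proof of convergence}

The excitation condition of \cite{ROFB}, which comes from \cite{BAR}, is the following.

\begin{assumption}
\label{ass1}
There are positive numbers $t_k$, $T_k$, $\lambda_k$, $k\ge1$, with $t_{k+1}\ge t_k+T_k$, $\delta:=\inf_kT_k>0$ and $T:=\sup_kT_k<\infty$, such that along the closed-loop solution
\[
\int_{t_k}^{t_k+T_k}\phi(s)\phi^\top(s)\,ds\ge\lambda_kI_2\quad\text{for all }k,\qquad
\sum_{k=1}^\infty\lambda_k^2=\infty .
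\]
\end{assumption}

The next statement contains \cite[Proposition 2]{ROFB}, where Assumption \ref{ass1} is required for tracking as well.

\begin{proposition}
\label{pro2}
Consider the closed loop \eqref{plant}, \eqref{obs}, \eqref{u}, with $k_1,\alpha_1,\alpha_2>0$, with $r$, $\dot r$, $\ddot r$ bounded, and with arbitrary initial conditions.
\begin{enumerate}
\item[(i)] The solution exists for all $t\ge0$, all states and the input are bounded, and $\tilde x_2$, $e_1$, $e_2$ tend to zero.
\item[(ii)] If Assumption \ref{ass1} holds, then also $\hat\theta(t)\to\theta$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Substitute \eqref{u} into \eqref{dhat}. The term $\phi^\top\hat\theta$ cancels, and with $\dot e_1=\hat e_2-\tilde x_2$ we obtain
\begin{equation}
\label{track}
\frac{d}{dt}\begin{bmatrix}e_1\\ \hat e_2\end{bmatrix}
=\begin{bmatrix}0&1\\-\alpha_1&-\alpha_2\end{bmatrix}\begin{bmatrix}e_1\\ \hat e_2\end{bmatrix}
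-\begin{bmatrix}1\\k_1\end{bmatrix}\tilde x_2 .
\end{equation}
The matrix is Hurwitz, and \eqref{energy} holds for every input. By Lemma \ref{lem1}, $e_1$ and $\hat e_2$ are bounded and belong to $\Ltwo$. So $x_1=r+e_1$ and $x_2=\dot r+\hat e_2-\tilde x_2$ are bounded, and Proposition \ref{pro1} applies. It gives $t_f=\infty$, $\tilde x_2\to0$ and boundedness of the observer signals, hence also of $u$. Lemma \ref{lem1} now yields $e_1\to0$ and $\hat e_2\to0$, and so $e_2=\hat e_2-\tilde x_2\to0$.

(ii) Define
\[
\Omega(t):=\int_0^te^{-(t-s)}\phi(s)\phi^\top(s)\,ds,\qquad
\eta:=\Omega\tilde\theta+\phi\,\tilde x_2 .
\]
Differentiate $\eta$ using $\dot\Omega=-\Omega+\phi\phi^\top$, \eqref{dth} and \eqref{dx}. The two terms $\pm\phi\phi^\top\tilde\theta$ cancel, leaving
\begin{equation}
\label{eta}
\dot\eta=-\eta+\big[(1-\gamma)\phi+\dot\phi+\vartheta\Omega\phi\big]\tilde x_2 .
\end{equation}
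By (i) and \eqref{dhat}, the signals $\phi$, $\Omega$ and $\dot\phi=\varphi'(\hat x_2)\dot{\hat x}_2$ are bounded, and so is the bracket. Lemma \ref{lem1} gives $\eta\in\Ltwo$, and hence $\Omega\tilde\theta=\eta-\phi\tilde x_2\in\Ltwo$. Since $\Omega$ is symmetric and positive semidefinite,
\begin{equation}
\label{finite}
\int_0^\infty\lambda_{\min}(\Omega)^2\,|\tilde\theta|^2\,dt<\infty .
\end{equation}

The intervals $[t_k+T_k,\,t_k+T_k+\delta)$ are disjoint. For $t$ in the $k$-th of them and $s\in[t_k,t_k+T_k]$ we have $0\le t-s\le2T$, so $\Omega(t)\ge e^{-2T}\lambda_kI_2$. Consequently
\begin{equation}
\label{infinite}
\int_0^\infty\lambda_{\min}(\Omega)^2\,dt\ge\delta e^{-4T}\sum_{k=1}^\infty\lambda_k^2=\infty .
\end{equation}
Finally, $|\tilde\theta|^2=2\mathcal H-\vartheta\tilde x_2^2$ has a limit, because $\mathcal H\ge0$ is nonincreasing and $\tilde x_2\to0$. By \eqref{finite} and \eqref{infinite} this limit is zero.
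\end{proof}

\subsection{Discussion of the excitation condition}

Assumption \ref{ass1} cannot simply be dropped from (ii). For a constant reference, $x_1=r$ and $x_2=\hat x_2=0$ define an equilibrium for every value of $\hat\theta$.

Although the assumption is stated for the closed-loop signal $\phi$, it can be checked on the reference alone: \emph{it holds for $\phi$ if and only if it holds for $\phi_r:=\varphi(\dot r)$.} Indeed, $\varphi$ is Lipschitz, $\hat e_2\in\Ltwo$, and $\phi$, $\phi_r$ are bounded, so $D:=\phi\phi^\top-\phi_r\phi_r^\top\in\Ltwo$. Fix windows $[t_k,t_k+T_k]$ as in the assumption. Let $m_k$ and $m_k^r$ be the least eigenvalues of the integrals of $\phi\phi^\top$ and $\phi_r\phi_r^\top$ over the $k$-th window. Then
\[
\sum_k(m_k-m_k^r)^2\le\sum_k\Big(\int_{t_k}^{t_k+T_k}|D|\,ds\Big)^2\le T\int_0^\infty|D|^2ds<\infty .
\]
So $\sum_km_k^2$ and $\sum_k(m_k^r)^2$ diverge together. Discarding the windows on which the relevant eigenvalue is zero proves the claim.

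For example, every nonconstant periodic reference with $\ddot r$ bounded gives parameter convergence. The range of $\dot r$ is then a nondegenerate interval, on which $s$ and $\tanh(\vartheta s)$ are linearly independent. The integral of $\phi_r\phi_r^\top$ over each period is therefore the same positive definite matrix.

\section{Application to the Hydro-Mechanical Example}
\label{sec4}

The third result of \cite{ROFB} concerns the system
\begin{equation}
\label{hydro}
\dot x_1=x_2,\qquad \dot x_2=a_1x_3-f(x_2),\qquad \dot x_3=-a_2x_2-a_3x_3+u,
\end{equation}
where $a_1,a_2,a_3>0$ are known and only $x_1$ is measured. In \cite[Proposition 3]{ROFB} the gain $k_1$ must exceed a threshold computed from an upper bound on $\theta_2$. A suitable weight in the Lyapunov function removes both the threshold and the bound.

\begin{proposition}
\label{pro3}
Let $k_1>0$. Connect to \eqref{hydro} the observer \eqref{obs}, with $u$ replaced by $a_1\hat x_3$ in \eqref{obsa} and with
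\[
\dot{\hat x}_3=-a_2\hat x_2-a_3\hat x_3+u .
\]
For arbitrary initial conditions, suppose that $u$ keeps $x_1$, $x_2$, $x_3$ bounded. Then the solution exists for all $t\ge0$, the observer states and estimates are bounded, and $\hat x_2-x_2$ and $\hat x_3-x_3$ tend to zero.
\end{proposition}

\begin{proof}
Put $\tilde x_3:=\hat x_3-x_3$, so that $\dot{\tilde x}_3=-a_3\tilde x_3-a_2\tilde x_2$. Equation \eqref{dth} is unchanged, and the expression for $\dot{\tilde x}_2$ in \eqref{dx} gains the term $a_1\tilde x_3$. The products $\tilde x_2\tilde x_3$ cancel in
\[
\frac{d}{dt}\Big(\mathcal H+\frac{\vartheta a_1}{2a_2}\tilde x_3^2\Big)
=-\vartheta\gamma\tilde x_2^2-\frac{\vartheta a_1a_3}{a_2}\tilde x_3^2 .
\]
Hence \eqref{energy} holds, and $\tilde x_3$ and $\hat x_3$ are bounded. The last paragraph of the proof of Proposition \ref{pro1} gives the remaining bounds, $t_f=\infty$ and $\tilde x_2\to0$. Lemma \ref{lem1} gives $\tilde x_3\to0$.
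\end{proof}

\section{Concluding Remarks}
\label{sec5}

The convergence results of \cite{ROFB} all follow from \eqref{energy}: the estimation errors are bounded and the speed error is square integrable, whatever the input. When the plant state is bounded, one integration turns this into convergence of the speed estimate. In closed loop, with $r$, $\dot r$, $\ddot r$ bounded, the filter \eqref{track} turns it into boundedness and tracking. Under Assumption \ref{ass1}, the filter \eqref{eta} turns it into parameter convergence.

These proofs concern the smooth static friction law in \eqref{plant}, with $\vartheta$ known and the position measured exactly. They give no rate of convergence, and they do not cover the dynamic LuGre model simulated in \cite{ROFB}.

\end{document}
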